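\pdfoutput=1
\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{informalthm}{Informal Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathcal H_*}
\newcommand{\Rhat}{\widehat R}
\newcommand{\fhat}{\widehat f}
\newcommand{\res}{\mathbf r}
\newcommand{\one}{\mathbf 1}
\newcommand{\loc}{\mathrm{loc}}
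\newcommand{\glob}{\mathrm{glob}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand*{\arxiv}[1]{arXiv:\href{https://arxiv.org/abs/#1}{#1}}

\numberwithin{equation}{section}

\begin{document}

\title{Benign Overfitting of Localized ReLU Networks\\ through the Ridge Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor overfits benignly if it interpolates noisy labels and is nevertheless consistent.
Park, Bl\"obaum and Kasiviswanathan proved that gradient flow from a localized initialization produces such predictors for finite two-layer ReLU networks in fixed dimension.
We give a short, self-contained proof of their result, with the same sample size, training time, risk bounds and confidence, for every width that they allow.
The proof does not compare the network with a kernel flow.
It checks that the time integral of the network's own residual nearly solves the normal equations of kernel ridge regression.
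The errors in these equations are bounded by counting neurons at initialization.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Interpolating noisy labels need not harm prediction when the dimension is large \cite{bartlett2020benign}.
In fixed dimension it often does \cite{rakhlin2019consistency,haas2023mind}, but Haas et al.~\cite{haas2023mind} showed that adding a narrow spike to a smooth kernel restores consistency.
Park, Bl\"obaum and Kasiviswanathan~\cite{park2025benign} obtained the same effect in a trained ReLU network of finite width.
They initialize a few \emph{global} neurons with Gaussian weights and make all the others \emph{local}, that is, active only on a small random cap of the sphere.
Their main result, stated for a finite sample in \cite[Theorem~4.3]{park2025benign} and asymptotically in \cite[Theorem~4.5]{park2025benign}, says that gradient flow converges to an interpolant and has small excess risk at all late times.

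Their proof passes from the network to an infinite-width kernel flow, and from that flow to ridge regression.
Most of the work lies in the first passage.
It controls the tangent matrix in operator norm and the test-to-training kernel in mean square, using eight random error terms.
It then couples the two trajectories by Duhamel's formula and integrates that formula once more to reach the test points.

In this paper we go from the network to ridge regression in one step.
Ridge regression with Gram matrix $G$ and penalty $r$ is determined by the linear system $G\alpha+r\alpha=y$, so it suffices to exhibit an approximate solution.
We take $\alpha$ to be a multiple of the time integral of the network's training residual.
On the sample, the global neurons then output nearly $G\alpha$ and the local neurons nearly $r\alpha$.
Once the network fits the labels, these two outputs add up to $y$, which is the required equation.

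Convergence simplifies as well.
The local neurons alone make the residual decay, and the global neurons add a positive semidefinite term that can be dropped.
Hence the global part of the tangent matrix needs no perturbation bound at this stage.
For both types of neurons, the tangent kernel is increasing in the ReLU gates, so throughout training it lies between two binomial counts fixed at initialization.
We use only the means and variances of these counts.

\begin{informalthm}[Theorems~\ref{thm:ridge}--\ref{thm:consistent}]
Let the inputs be uniform on $\Sph$, $d\ge2$, and let $|y|\le1$.
Above an explicit polynomial width, with high probability, every gradient-flow trajectory from the localized initialization converges to an interpolant and is close to kernel ridge regression at all late times.
Consequently its training and excess risks are small at those times and in the limit, with the constants of \cite{park2025benign}.
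\end{informalthm}

The analysis of the network consists of Proposition~\ref{prop:normal} and Lemmas~\ref{lem:local} and~\ref{lem:global}.
We also prove the facts about caps and ridge regression that we need, and we assume no result of \cite{park2025benign}.

\subsection{Related Work}\label{subsec:related}

The model, the schedules and the statements of Theorems~\ref{thm:finite} and~\ref{thm:consistent} are due to Park et al.~\cite{park2025benign}, and theirs is the only earlier proof known to us.
We keep their choice of the ridge estimator as a target, their use of separated inputs and of second moments, and their observation that a local neuron meets at most one input and so has a movement bound smaller by $\sqrt n$.
We dispense with their kernel flow, certificates and coupling \cite[Proposition~4.2 and Lemmas~B.2, C.3, C.4 and~C.6]{park2025benign}, and with the semialgebraic chain rule and measurable choice of gates in \cite[Lemma~C.1]{park2025benign}.

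That a spike acts as a ridge penalty is the mechanism of Haas et al.~\cite{haas2023mind}.
The closest precedent for our argument is due to Hu, Li and Yu~\cite[Theorem~4.1]{hu2020simple}.
They give a linearized network one trainable offset per example, observe that the offsets determine the displacement of the weights, and conclude that gradient descent computes ridge regression.
Here the local neurons play the part of the offsets, and the relation holds approximately for the nonlinear network.
Using the integrated residual as a dual variable is a familiar device in work on implicit bias \cite{gunasekar2017implicit,woodworth2020kernel}.

Comparing a wide network with a linear flow is the usual method in the tangent-kernel regime \cite{jacot2018neural,lee2019wide}.
From that literature we borrow the first-exit argument and the counting of unstable gates \cite{du2019gradient}, and the idea of getting a spectral gap from a subset of the parameters (see, for example, \cite{nguyen2021proof}).

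Our risk bound for ridge regression is a leave-one-out bound in the manner of Zhang~\cite{zhang2003leave}; see also \cite{mourtada2022elementary} and \cite[Lemma~B.3]{park2025benign}.
Our density proof begins as in \cite{park2025benign} and ends with the half-space argument of Cram\'er and Wold~\cite{cramer1936some}, which Cybenko~\cite{cybenko1989approximation} used for networks.

\section{Setup}\label{sec:setup}

Fix $d\ge2$, put $q=d-1$, and let $\rho$ be the uniform law on $\Sph$.
We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ with $x\sim\rho$ and $|y|\le1$.
The inputs are collected in $X$, the labels in a vector also called $y$, and the values $f(x_i)$ in $f(X)$.
The norm $\norm{\cdot}$ is Euclidean, $\norm{\cdot}_n=\norm{\cdot}/\sqrt n$ on $\R^n$, and $\norm{\cdot}_\rho$ is the $L^2(\rho)$ norm.

A predictor $f$ has training risk $\Rhat(f)=\norm{y-f(X)}_n^2$ and population risk $R(f)=\E[(y-f(x))^2]$.
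With $f^\star(x)=\E[y\mid x]$, its excess risk is $R(f)-R(f^\star)=\norm{f-f^\star}_\rho^2$.

\begin{defn}[Benign and Almost Benign Overfitting \cite{park2025benign}]\label{def:benign}
A sequence of possibly randomized estimators achieves \emph{almost benign overfitting} if its training and excess risks tend to zero in probability.
If it also interpolates the sample with probability tending to one, it achieves \emph{benign overfitting}.
\end{defn}

\section{Ridge Regression from the Integrated Residual}\label{sec:main}

Section~\ref{subsec:model} recalls the construction of \cite{park2025benign}, and Section~\ref{subsec:normal} gives the inequality on which our proof rests.
The theorems follow in Section~\ref{subsec:results} and a guide to their proofs in Section~\ref{subsec:outline}.

\subsection{Network, Training and Initialization}\label{subsec:model}

Write $z_x=(x,1)$ and $\phi(u)=\max\{u,0\}$.
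For even $m$, a matrix $W$ with rows $\theta_1,\ldots,\theta_m\in\R^{d+1}$ defines
\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^ms_j\phi(\theta_j^\top z_x),
\]
where $s_j=1$ for $j\le m/2$ and $s_j=-1$ otherwise.
A \emph{solution} of gradient flow is a locally absolutely continuous path on $[0,\infty)$ with $\dot W(t)\in-\partial^C\Rhat(f_{W(t)})$ almost everywhere, $\partial^C$ being the Clarke subdifferential in $W$.

Given a penalty $r\in[4,n]$ and $\delta\in(0,1)$, set
\begin{equation}\label{eq:parameters}
\lambda=\frac rn,\qquad a=\frac12\Bigl(\frac\delta{3n^2}\Bigr)^{1/q},\qquad h=\frac{a^2}8 .
\end{equation}
Let $V(s)=\rho\{x\mid u^\top x>1-s\}$, for any $u\in\Sph$, be the mass of a cap of height $s$, and put
\begin{equation}\label{eq:mixture}
v=V(h),\qquad p=\frac{2v}{r+2v},\qquad \nu=pr=2(1-p)v,\qquad H=\frac n\nu .
\end{equation}
Since $v\le1/2$, we have $v\le\nu\le1$, and hence $H\ge n\ge4$ and $1/p=r/\nu\le H$.
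For $j\le m/2$, independently of each other and of the data, draw
\begin{equation}\label{eq:init}
\theta_j(0)=\theta_{j+m/2}(0)=
\begin{cases}
(Z_j,-1),\ Z_j\sim N(0,I_d),&\text{with probability }p\quad\text{(global)},\\
(C_j/(1-h),-1),\ C_j\sim\rho,&\text{with probability }1-p\quad\text{(local)}.
\end{cases}
\end{equation}
Row $j+m/2$ inherits the type and the vector $Z_j$ or $C_j$ of row $j$.

The \emph{global kernel} is
\[
k_*(x,u)=(1+x^\top u)\Pr[Z^\top x>1,\ Z^\top u>1],\qquad Z\sim N(0,I_d).
\]
It is positive semidefinite, being the expected inner product of the features $z_x\one\{Z^\top x>1\}$, and it is continuous by dominated convergence.
Its diagonal is $\kappa=2\Pr[N(0,1)>1]<1/3$.
Let $\Hs$ be its reproducing kernel Hilbert space and $G=(k_*(x_i,x_j))_{i,j}$.
For $\alpha\in\R^n$ write $k_\alpha=\sum_i\alpha_ik_*(\cdot,x_i)$, so that $k_\alpha(X)=G\alpha$.
The ridge estimator, which minimizes $\Rhat(f)+\lambda\norm f_{\Hs}^2$, is given by the \emph{normal equations}
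\begin{equation}\label{eq:normal}
\fhat=k_{\widehat\alpha},\qquad G\widehat\alpha+r\widehat\alpha=y .
\end{equation}

We need three standard properties: approximation, stability in the labels, and a risk bound.
They are proved in Appendix~\ref{app:kernels}.

\begin{lem}\label{lem:kernel}
The following statements hold.
\begin{enumerate}[(i)]
\item $\Hs$ is dense in $L^2(\rho)$.
\item For every $\alpha\in\R^n$, we have $\sup_x|\fhat(x)-k_\alpha(x)|\le\norm{y-G\alpha-r\alpha}_n/(2\sqrt\lambda)$.
\item For every $f\in\Hs$, we have $\E[\norm{\fhat-f^\star}_\rho^2]\le\norm{f-f^\star}_\rho^2+\lambda\norm f_{\Hs}^2+1/r$.
\end{enumerate}
\end{lem}

\subsection{Normal-Equation Decomposition}\label{subsec:normal}

A sum of two functions is close to $\fhat$ if it fits the labels, its summands imitate the two terms in~\eqref{eq:normal}, and the second summand is small in $L^2(\rho)$.
No dynamics enter this statement.

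\begin{prop}\label{prop:normal}
Let $f=g+\ell$, with $g$ and $\ell$ continuous on $\Sph$.
For every $\alpha\in\R^n$,
\[
\norm{f-\fhat}_\rho\le\frac{\norm{y-f(X)}_n}{2\sqrt\lambda}
+\underbrace{\norm\ell_\rho+\frac{\norm{\ell(X)-r\alpha}_n}{2\sqrt\lambda}}_{\text{local error}}
+\underbrace{\norm{g-k_\alpha}_\rho+\frac{\norm{g(X)-G\alpha}_n}{2\sqrt\lambda}}_{\text{global error}} .
\]
\end{prop}

\begin{proof}
Write $f-\fhat=\ell+(g-k_\alpha)+(k_\alpha-\fhat)$, and bound the last term by Lemma~\ref{lem:kernel}(ii), using
\[
y-G\alpha-r\alpha=(y-f(X))+(\ell(X)-r\alpha)+(g(X)-G\alpha).\qedhere
\]
\end{proof}

We apply this in the normalized time $\tau=2t/H$.
Let $g_\tau$ and $\ell_\tau$ be the contributions of the global and the local rows to $f_{W(t)}$; both vanish at $\tau=0$ because the rows are paired.
The residual and our candidate solution of~\eqref{eq:normal} are
\begin{equation}\label{eq:alpha}
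\res(\tau)=y-g_\tau(X)-\ell_\tau(X),\qquad \alpha(\tau)=\frac1r\int_0^\tau\res(s)\,ds .
\end{equation}

\subsection{Main Results}\label{subsec:results}

For a tolerance $\eta\in(0,1]$, our width threshold is
\begin{equation}\label{eq:width}
m_1(n,r,\eta,\delta)=\frac{H^2}{\eta^2}\max\Bigl\{\frac{3600}{\delta\lambda^3},\ \frac{576q^2}{rh^2}\Bigr\}.
\end{equation}
It never exceeds the threshold $m_0(n,d,r,a,\eta,\delta)$ of \cite{park2025benign}, as we check in Lemma~\ref{lem:width}.
The first theorem contains everything that we need to know about training.

\begin{thm}\label{thm:ridge}
Let $4\le r\le n$, $\delta\in(0,1)$ and $\eta\in(0,1]$, and let $m\ge m_1(n,r,\eta,\delta)$ be even.
There is an event of probability at least $1-2\delta/3$ on which every solution has a limit $W(\infty)$ and satisfies, for all $t\in[0,\infty]$,
\[
\norm{y-f_{W(t)}(X)}_n\le\eta+e^{-2t/H},\qquad
\norm{f_{W(t)}-\fhat}_\rho\le\eta+\frac1{\sqrt n}+\frac{e^{-2t/H}}{2\sqrt\lambda}.
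\]
On the same event, $f_{W(\infty)}(X)=y$.
\end{thm}

Combining it with the risk of $\fhat$ gives \cite[Theorem~4.3]{park2025benign}, with $m_1$ in place of $m_0$.

\begin{thm}\label{thm:finite}
Let $\epsilon,\delta\in(0,1)$.
Using Lemma~\ref{lem:kernel}(i), take any $f_\epsilon\in\Hs$ with $\norm{f_\epsilon-f^\star}_\rho^2\le\epsilon\delta/48$, and put $B_*=\norm{f_\epsilon}_{\Hs}$.
Let
\[
n\ge\max\Bigl\{\frac{64}{\epsilon\delta},\ \frac{3072B_*^2}{\epsilon^2\delta^2}\Bigr\},\qquad
r=\frac{64}{\epsilon\delta},\qquad \eta=\frac{\sqrt\epsilon}4,\qquad
T=\frac H2\log\Bigl(\frac4{\sqrt{\epsilon\lambda}}\Bigr),
\]
and let $m\ge m_1(n,r,\eta,\delta)$ be even.
On an event of probability at least $1-\delta$, all solutions have the following properties.
\begin{enumerate}[(i)]
\item At each time $t\ge T$, the training risk of $f_{W(t)}$ is at most $\epsilon/4$ and its excess risk is at most $\epsilon$.
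\item The limit $W(\infty)$ exists, and $f_{W(\infty)}$ interpolates the sample and has excess risk at most $49\epsilon/64$.
\end{enumerate}
Moreover, with $C'_d=2^{24}\,3^{4/q}q^2\,32^q$,
\begin{equation}\label{eq:polynomial}
m_1\le C'_d\bigl[\epsilon^2n^9+\delta^{-(1+4/q)}n^{6+8/q}\bigr].
\end{equation}
\end{thm}

Letting the parameters vary with $n$ gives \cite[Theorem~4.5]{park2025benign}, whose schedule does not depend on the law of the labels.

\begin{thm}\label{thm:consistent}
For $n\ge16$, let $r_n\in[4,n]$ and $\eta_n\in(0,1]$, with $r_n\to\infty$, $r_n/n\to0$ and $\eta_n\to0$.
Use~\eqref{eq:parameters}--\eqref{eq:init} with $r=r_n$, $\delta=\delta_n=1/\log(n+e)$ and an even width $m_n\ge m_1(n,r_n,\eta_n,\delta_n)$, and put $T_n=\frac{H_n}2\log(n)$.
Then there are events $\Omega_n$ of probability tending to one and random variables $\epsilon_n\to0$ in probability with the following property.
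On $\Omega_n$, every solution converges to an interpolating limit, and both risks of $f_{W(t)}$ are at most $\epsilon_n$ for all $t\in[T_n,\infty]$.
Thus measurably chosen solutions achieve almost benign overfitting at any measurable times $t_n\ge T_n$, and their limits (set to zero when they do not exist) achieve benign overfitting.
\end{thm}

\begin{rmk}[Rates]\label{rmk:rates}
We may take $\epsilon_n=(\eta_n+2n^{-1/2}+\norm{\fhat-f^\star}_\rho)^2$.
For $f^\star\in\Hs$, $r_n=\sqrt n$ and $\eta_n=n^{-1/4}$, Lemma~\ref{lem:kernel}(iii) gives $\E[\epsilon_n]=O(n^{-1/2})$, the rate of \cite[Remark~4.6]{park2025benign}.
The refinement in \cite[Corollary~4.4]{park2025benign} changes only the tail bound for $\fhat$.
Theorem~\ref{thm:ridge} applies with its parameters too, but we do not reprove that tail bound.
\end{rmk}

\subsection{Proof Outline}\label{subsec:outline}

Let $K^{\loc}$ and $K^{\glob}$ be the time-dependent tangent kernels of the two groups of rows, defined in~\eqref{eq:dynamics}.
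With primes for derivatives in $\tau$, the errors in Proposition~\ref{prop:normal} start at zero and obey
\begin{equation}\label{eq:errors}
\begin{aligned}
(\ell(X)-r\alpha)'&=\bigl(K^{\loc}(X,X)-I_n\bigr)\res,\\
(g(x)-k_\alpha(x))'&=\frac1r\sum_i\bigl(rK^{\glob}(x,x_i)-k_*(x,x_i)\bigr)\res_i .
\end{aligned}
\end{equation}
Each right side is a small coefficient times the residual, so one integration suffices.

\emph{(1) Local Neurons.}
Each local gate stays open on a slightly smaller cap and shut outside a slightly larger one.
Counting these caps shows that $K^{\loc}(X,X)$ is diagonal with entries near one.
This makes the residual decay exponentially and bounds the local error (Lemma~\ref{lem:local}).

\emph{(2) Global Neurons.}
Since the residual is integrable, no preactivation moves by more than $\beta=3H/\sqrt m$.
So $rK^{\glob}$ lies between the empirical versions of $k_*$ with thresholds $1+\beta$ and $1-\beta$.
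One second-moment estimate then bounds the global error, at training and test points alike (Lemma~\ref{lem:global}).

\emph{(3) Risk Bounds.}
Proposition~\ref{prop:normal} turns these two steps into Theorem~\ref{thm:ridge}, and Lemma~\ref{lem:kernel}(iii) gives the other two theorems (Appendix~\ref{app:main}).

\section{Conclusion}\label{sec:conclusion}

Under the localized initialization, fitting the labels amounts to solving the ridge normal equations approximately, with the integrated residual as the unknown.
This yields the benign overfitting theorems of \cite{park2025benign} without following a second trajectory.
The coupling in \cite{park2025benign} also describes the early phase of training, which these theorems do not need and which we have not studied.
We make no claim that the width~\eqref{eq:width} is optimal.

\appendix

\section{Kernel Lemmas}\label{app:kernels}

We record one scaling estimate for caps and then prove Lemma~\ref{lem:kernel}.

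\subsection{Spherical Caps}

The next lemma controls the mass of a cap and its response to a change of height.
Both bounds come from one substitution.

\begin{lem}\label{lem:caps}
For $s,t\in(0,1]$, we have $V(ts)\ge t^qV(s)$ and $\frac13t^{q/2}\le V(t)\le\frac12(2t)^{q/2}$.
In particular, $\rho\{x\mid\norm{x-u}\le b\}\le b^q/2$ for $u\in\Sph$ and $0<b\le1$.
\end{lem}

\begin{proof}
Under $\rho$, the height $1-u^\top x$ has density $\psi(w)=c_d(w(2-w))^{q/2-1}$ on $(0,2)$, where $c_d$ is a normalizing constant.
Hence
\[
V(ts)=t\int_0^s\psi(tw)\,dw=t^{q/2}\int_0^s\Bigl(\frac{2-tw}{2-w}\Bigr)^{q/2-1}\psi(w)\,dw .
\]
The fraction lies in $[1,2-t]$ and its exponent in $[-1/2,q/2]$, so
\[
t^{q/2}(2-t)^{-1/2}\le V(ts)/V(s)\le(2t)^{q/2}.
\]
The first claim follows from $2-t\le1/t$, and the second from $V(1)=1/2$.
A ball of radius $b$ is a cap of height $b^2/2$.
\end{proof}

\subsection{Global Kernel}

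\begin{proof}[Proof of Lemma~\ref{lem:kernel}(i)]
If $w\in L^2(\rho)$ is orthogonal to $\Hs$, then
\[
0=\iint k_*(x,u)w(x)w(u)\,d\rho(x)\,d\rho(u)=\E\Bigl[\Bigl\lVert\int_{\{Z^\top x>1\}}z_xw(x)\,d\rho(x)\Bigr\rVert^2\Bigr].
\]
By the last coordinate, the signed measure $w\,d\rho$ gives mass zero to $\{x\mid Z^\top x>1\}$ for Lebesgue-almost every $Z$.
Write $Z=\pm u/t$ with $u\in\Sph$.
For almost every $u$, the image of $w\,d\rho$ under $x\mapsto u^\top x$ gives mass zero to $(t,\infty)$ and $(-\infty,-t)$ for almost every $t>0$.
This image has no atoms, so it is zero.
The Fourier transform of $w\,d\rho$ therefore vanishes on almost every line through the origin, and by continuity everywhere.
Thus $w=0$.
\end{proof}

\subsection{Ridge Regression}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}(ii) and (iii)]
For $x_0\in\Sph$, let $c=(k_*(x_0,x_i))_{i=1}^n$ and $u=(G+rI_n)^{-1}c$, so that $\fhat(x_0)=u^\top y$.
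We have $u^\top c=u^\top Gu+r\norm u^2$ and $0\le\norm{k_*(\cdot,x_0)-k_u}_{\Hs}^2=\kappa-2u^\top c+u^\top Gu$.
Therefore
\begin{equation}\label{eq:weights}
r\norm u^2\le u^\top c\le\kappa-r\norm u^2 .
\end{equation}
In particular $\norm u\le1/(2\sqrt r)$.
Since $\fhat(x_0)-k_\alpha(x_0)=u^\top(y-G\alpha-r\alpha)$, Cauchy--Schwarz proves (ii).

For (iii), let $(x_0,y_0)$ be a further independent observation.
Let $f^+$ minimize $\sum_{i=0}^n(y_i-f(x_i))^2+r\norm f_{\Hs}^2$, and denote its residuals $y_i-f^+(x_i)$ by $w_0$ and $w=(w_1,\ldots,w_n)^\top$.
Stationarity gives $rf^+=\sum_{i=0}^nw_ik_*(\cdot,x_i)$, and so
\[
ry=(G+rI_n)w+w_0c,\qquad ry_0=c^\top w+(\kappa+r)w_0 .
\]
Subtracting $u^\top$ times the first equation from the second gives $r(y_0-\fhat(x_0))=(r+\kappa-u^\top c)w_0$.
By~\eqref{eq:weights} and $\kappa<1/3$,
\[
\E[R(\fhat)]\le(1+\kappa/r)^2\,\E[w_0^2]\le(1+1/r)\,\E[w_0^2].
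\]
By exchangeability and the minimality of $f^+$, every $f\in\Hs$ satisfies
\[
\E[w_0^2]=\frac1{n+1}\sum_{i=0}^n\E[w_i^2]\le R(f)+\lambda\norm f_{\Hs}^2 .
\]
The case $f=0$ gives $\E[w_0^2]\le1$.
Hence $\E[R(\fhat)]\le R(f)+\lambda\norm f_{\Hs}^2+1/r$, and we subtract $R(f^\star)$.
\end{proof}

\section{Proofs for Finite-Width Networks}\label{app:network}

We work under the hypotheses of Theorem~\ref{thm:ridge} and put
\[
\gamma=\frac{\eta\sqrt\lambda}4\le\frac14,\qquad \mu=\frac{\gamma h}{2q},\qquad \beta=\frac{3H}{\sqrt m}.
\]
Here $\gamma$ will bound the relative error of the local kernel, and $\mu$ and $\beta$ the movement of local and global preactivations.
The condition $m\ge m_1$ says exactly that
\begin{equation}\label{eq:beta}
\beta\le\gamma\lambda\sqrt\delta/5\qquad\text{and}\qquad\beta\le\mu\sqrt n .
\end{equation}
The number $N$ of rows with any given property at initialization is twice a binomial variable, so
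\begin{equation}\label{eq:count}
\Var(N)\le2\,\E[N].
\end{equation}

\subsection{Gradient Flow}\label{app:flow}

The Clarke subdifferential of a locally Lipschitz function is the convex hull of the limits of its gradients, taken outside any prescribed null set \cite[Theorem~2.5.1]{clarke1983optimization}.
Discarding the hyperplanes $\theta_j^\top z_{x_i}=0$ and using $dt/d\tau=n/(2\nu)$, we find that every solution satisfies
\begin{equation}\label{eq:rows}
\theta_j'=\frac{s_j}{\nu\sqrt m}\sum_{i=1}^n\vartheta_j(x_i)\,\res_i\,z_{x_i}
\end{equation}
for almost every $\tau$.
The \emph{gate} $\vartheta_j(x)\in[0,1]$ depends on time, equals $1$ if $\theta_j^\top z_x>0$, and equals $0$ if $\theta_j^\top z_x<0$.
Off the sample we set $\vartheta_j(x)=\one\{\theta_j^\top z_x>0\}$.
Solutions exist on $[0,\infty)$, as they do for any upper semicontinuous inclusion with nonempty compact convex values and linear growth \cite[\S7]{filippov1988differential}; the arguments below apply to each of them.

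Fix $x$.
The absolutely continuous function $w=\theta_j^\top z_x$ has $w'=0$ almost everywhere on $\{w=0\}$, because zeros with nonzero derivative are isolated.
So $\phi(w)'=\vartheta_j(x)w'$ almost everywhere, whatever the value of the gate at zero.
With~\eqref{eq:rows}, this gives
\begin{equation}\label{eq:dynamics}
\begin{gathered}
g'(x)=\sum_iK^{\glob}(x,x_i)\res_i,\qquad \ell'(x)=\sum_iK^{\loc}(x,x_i)\res_i,\\
K^J(x,u)=\frac{1+x^\top u}{\nu m}\sum_{j\text{ of type }J}\vartheta_j(x)\vartheta_j(u),
\end{gathered}
\end{equation}
and~\eqref{eq:errors} follows from $r\alpha'=\res$.
Since $1+x^\top u=z_x^\top z_u\in[0,2]$, both kernels are positive semidefinite and their values are nondecreasing in every gate.
We use these identities only to bound derivatives at a fixed $x$ by continuous functions of time, so the gates need not be measurable.

\subsection{Local Neurons}\label{app:local}

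The first lemma shows that the local rows force the residual to zero, store its integral on the sample, and are negligible in $L^2(\rho)$.
We trap each local gate between two fixed caps and apply a first-exit argument to the local rows alone.

\begin{lem}\label{lem:local}
There is an event $E_{\loc}$ of probability at least $1-\delta/3$ on which, for every solution and all $\tau\ge0$,
\[
\norm{\res(\tau)}_n\le e^{-(1-\gamma)\tau},\qquad
\norm{\ell_\tau(X)-r\alpha(\tau)}_n\le\frac{4\gamma}3,\qquad
\norm{\ell_\tau}_\rho\le\frac1{\sqrt n}.
\]
\end{lem}

\begin{proof}
\emph{Separation.}
Give each local row an inner and an outer cap, $A_j^\pm=\{x\mid C_j^\top x>1-(h\pm\mu)\}$.
An outer cap has diameter at most $b=2\sqrt{2(h+\mu)}=a\sqrt{1+\gamma/(2q)}$.
Here $b^q\le2a^q$, and hence $2b<1$.
By Lemma~\ref{lem:caps}, the balls $B_i=\{x\in\Sph\mid\norm{x-x_i}\le b\}$ have mass at most $a^q$, and they are disjoint except with probability
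\[
\binom n2\frac{(2b)^q}2\le\frac{n^2(2a)^q}2=\frac\delta6 .
\]

\emph{Counting.}
Condition on $X$ and let $N_i^\pm=\frac2{\nu m}\#\{j\text{ local}\mid x_i\in A_j^\pm\}$.
Its mean is $V(h\pm\mu)/V(h)$, so Lemma~\ref{lem:caps} gives
\[
\E[N_i^-]\ge\Bigl(1-\frac\gamma{2q}\Bigr)^q\ge1-\frac\gamma2,\qquad
\E[N_i^+]\le\Bigl(1+\frac\gamma{2q}\Bigr)^q\le e^{\gamma/2}\le1+\frac{2\gamma}3 .
\]
By~\eqref{eq:count}, $\Var(N_i^\pm)\le4\E[N_i^\pm]/(\nu m)\le5/(\nu m)$.
Chebyshev's inequality at distance $\gamma/3$, applied to these $2n$ variables, shows that
\begin{equation}\label{eq:local-counts}
1-\gamma\le N_i^-\le N_i^+\le1+\gamma\qquad\text{for all }i,
\end{equation}
except with probability $90H/(m\gamma^2)=10\beta^2/(H\gamma^2)\le\delta/10$, by~\eqref{eq:beta} and $H\ge4$.
Let $E_{\loc}$ be the event that the $B_i$ are disjoint and~\eqref{eq:local-counts} holds.

\emph{Decay.}
On $E_{\loc}$, fix a solution.
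Let $\tau_*\in(0,\infty]$ be the first time at which $\sqrt2\norm{\theta_j-\theta_j(0)}=\mu$ for some local row.
Before $\tau_*$, each local preactivation differs by less than $\mu$ from its initial value $(C_j^\top x-1+h)/(1-h)$, so $\one_{A_j^-}\le\vartheta_j\le\one_{A_j^+}$.
Hence
\begin{equation}\label{eq:local-kernel}
0\le K^{\loc}(\cdot,x_i)\le(1+\gamma)\one_{B_i},\qquad K^{\loc}(x_i,x_i)\ge1-\gamma .
\end{equation}
In particular $K^{\loc}(X,X)$ is diagonal, with diagonal entries in $[1-\gamma,1+\gamma]$.
As $K^{\glob}$ is positive semidefinite,
\[
\tfrac12(\norm\res^2)'=-\res^\top\bigl(K^{\glob}(X,X)+K^{\loc}(X,X)\bigr)\res\le-(1-\gamma)\norm\res^2 .
\]
Since $\norm y_n\le1$, we get $\norm{\res(\tau)}_n\le e^{-(1-\gamma)\tau}$ before $\tau_*$, and so $\int_0^{\tau_*}\norm\res_n\le4/3$.
An outer cap contains at most one input, so for a local row the sum in~\eqref{eq:rows} has at most one nonzero term.
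Using $|\res_i|\le\sqrt n\norm\res_n$ and~\eqref{eq:beta},
\[
\sqrt2\int_0^{\tau_*}\norm{\theta_j'}\le\frac{2\sqrt n}{\nu\sqrt m}\cdot\frac43=\frac{8\beta}{9\sqrt n}<\mu .
\]
Thus $\tau_*=\infty$, which proves the first bound.

\emph{Local Error.}
Integrating the first line of~\eqref{eq:errors} gives the second bound.
By~\eqref{eq:dynamics} and~\eqref{eq:local-kernel}, $|\ell_\tau|\le\frac54\int_0^\tau\sum_i|\res_i|\one_{B_i}$.
The $B_i$ are disjoint and $na^q\le1/(6n)$, so
\[
\norm{\ell_\tau}_\rho\le\frac54\sqrt{na^q}\int_0^\tau\norm\res_n\le\frac53\sqrt{na^q}\le\frac1{\sqrt n}.\qedhere
\]
\end{proof}

On $E_{\loc}$ we have $\int_0^\infty\norm\res_n\le4/3$.
Since $\sum_i|\res_i|\le n\norm\res_n$, equation~\eqref{eq:rows} bounds the length of the path of every row, of either type:
\begin{equation}\label{eq:length}
\sqrt2\int_0^\infty\norm{\theta_j'}\le\frac{2n}{\nu\sqrt m}\cdot\frac43<\beta .
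\end{equation}

\subsection{Global Neurons}\label{app:global}

The second lemma identifies the output of the global rows with $k_\alpha$.
By~\eqref{eq:length}, their gates are trapped between two fixed half-spaces, and we count again.

\begin{lem}\label{lem:global}
There is an event $E_{\glob}$ of probability at least $1-\delta/3$ such that on $E_{\loc}\cap E_{\glob}$, for every solution and all $\tau\ge0$,
\[
\norm{g_\tau-k_{\alpha(\tau)}}_\rho+\frac{\norm{g_\tau(X)-G\alpha(\tau)}_n}{2\sqrt\lambda}\le\frac\eta2 .
\]
\end{lem}

\begin{proof}
Define, from the initialization alone,
\[
k^\pm(x,u)=\frac{1+x^\top u}{pm}\,\#\{j\text{ global}\mid Z_j^\top x>1\mp\beta,\ Z_j^\top u>1\mp\beta\},\qquad
\Delta=\max_\pm|k^\pm-k_*| .
\]
A standard normal variable falls in a given interval of length $\beta$ with probability at most $\beta/\sqrt{2\pi}$.
So at each pair $(x,u)$, the mean of $k^\pm$ is within $4\beta/\sqrt{2\pi}\le\sqrt3\beta$ of $k_*$.
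By~\eqref{eq:count}, its variance is at most $8/(pm)\le8H/m\le\beta^2$.
Adding over the two signs gives $\E[\Delta(x,u)^2]\le8\beta^2$.

On $E_{\loc}$, the bound~\eqref{eq:length} keeps each global preactivation within $\beta$ of $Z_j^\top x-1$.
Hence $k^-\le rK^{\glob}\le k^+$, and $|rK^{\glob}-k_*|\le\Delta$.
We integrate the second line of~\eqref{eq:errors}, using Cauchy--Schwarz, and obtain for all $x$ and $\tau$
\[
|g_\tau(x)-k_{\alpha(\tau)}(x)|\le\frac nr\norm{\Delta(x,X)}_n\int_0^\infty\norm\res_n\le D(x):=\frac4{3\lambda}\norm{\Delta(x,X)}_n .
\]
The quantity in the lemma is thus at most $Y=\norm D_\rho+\norm{D(X)}_n/(2\sqrt\lambda)$, which depends on neither the solution nor the time.
Since $\Delta$ is independent of $X$, both $\norm D_\rho^2$ and $\norm{D(X)}_n^2$ have mean at most $128\beta^2/(9\lambda^2)$.
By Minkowski's inequality, $\lambda\le1$ and~\eqref{eq:beta},
\[
\E[Y^2]\le\frac9{4\lambda}\cdot\frac{128\beta^2}{9\lambda^2}=\frac{32\beta^2}{\lambda^3}\le\frac{2\delta\eta^2}{25}.
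\]
By Markov's inequality, $E_{\glob}=\{Y\le\eta/2\}$ fails with probability at most $8\delta/25<\delta/3$.
\end{proof}

\subsection{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Work on $E_{\loc}\cap E_{\glob}$.
By Lemma~\ref{lem:local} and convexity of the exponential,
\[
\norm{\res(\tau)}_n\le e^{-(1-\gamma)\tau}\le e^{-\tau}+\gamma,
\]
which gives the first bound.
Proposition~\ref{prop:normal} and Lemmas~\ref{lem:local} and~\ref{lem:global} give
\[
\norm{f_{W(t)}-\fhat}_\rho\le\frac{e^{-\tau}+\gamma}{2\sqrt\lambda}+\frac1{\sqrt n}+\frac{4\gamma/3}{2\sqrt\lambda}+\frac\eta2
=\frac{e^{-\tau}}{2\sqrt\lambda}+\frac1{\sqrt n}+\frac{19\eta}{24}.
\]
By~\eqref{eq:length}, $W(t)$ converges.
Then $f_{W(t)}\to f_{W(\infty)}$ uniformly, so both bounds persist at $t=\infty$.
The limit interpolates because $\res(\tau)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
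The condition on $n$ gives $4\le r\le n$, $\lambda B_*^2\le\epsilon\delta/48$ and $n^{-1/2}\le\sqrt\epsilon/8$.
By Lemma~\ref{lem:kernel}(iii),
\[
\E[\norm{\fhat-f^\star}_\rho^2]\le\epsilon\delta\Bigl(\frac1{48}+\frac1{48}+\frac1{64}\Bigr)<\frac{\epsilon\delta}{12},
\]
so $\norm{\fhat-f^\star}_\rho\le\sqrt\epsilon/2$ except with probability $\delta/3$.
Intersect this event with that of Theorem~\ref{thm:ridge}.
For $t\ge T$ we have $e^{-2t/H}\le\sqrt{\epsilon\lambda}/4$, and therefore
\[
\norm{y-f_{W(t)}(X)}_n\le\frac{\sqrt\epsilon}2,\qquad
\norm{f_{W(t)}-f^\star}_\rho\le\frac{7\sqrt\epsilon}8+\frac{e^{-2t/H}}{2\sqrt\lambda}\le\sqrt\epsilon .
\]
Squaring gives (i), and the case $t=\infty$ gives (ii).
The estimate~\eqref{eq:polynomial} is part of Lemma~\ref{lem:width}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
Let $\Omega_n$ be the event of Theorem~\ref{thm:ridge}, whose probability is at least $1-2\delta_n/3\to1$.
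For $t\in[T_n,\infty]$ we have $e^{-2t/H_n}\le1/n$, and $1/(2n\sqrt{\lambda_n})\le n^{-1/2}$.
So on $\Omega_n$ both risks are at most the $\epsilon_n$ of Remark~\ref{rmk:rates}.
By Lemma~\ref{lem:kernel}(iii), $\limsup_n\E[\norm{\fhat-f^\star}_\rho^2]\le\norm{f-f^\star}_\rho^2$ for each $f\in\Hs$.
Lemma~\ref{lem:kernel}(i) makes the right side arbitrarily small, so $\E[\epsilon_n]\to0$.
The last assertion follows from Definition~\ref{def:benign}.
\end{proof}

\subsection{Sufficient Network Width}\label{app:width}

It remains to express $m_1$ in terms of $n$ and to confirm that our theorems cover all the widths in \cite{park2025benign}.
This is a matter of substitution.
In \cite[Appendix~C.1]{park2025benign}, $m_0$ is the least even integer that is at least
\[
\max\Bigl\{\frac{64H^2}{nh^2},\ \frac{24H^2[(1+C_{\mathrm{pop}}^2)\mathcal E+\mathcal B]}{\delta\eta^2}\Bigr\},
\]
where, with $\omega=q/2-1$ and $\bar c_d=c_d3^{\max\{\omega,0\}}2^{\max\{-\omega,0\}}$,
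\begin{gather*}
C_{\mathrm{pop}}=\frac1{2\sqrt\lambda}+\sqrt{na^q},\quad D_G=4p\sqrt{2/\pi},\quad D_L=8(1-p)\bar c_dh^\omega,\quad \zeta=(\sqrt{3/2}\,a)^q,\\
\mathcal E=64D_G^2H^2+\frac{32D_L^2H^2}{n^3}+144p+\frac{80}n,\qquad
\mathcal B=64D_G^2H^2+\frac{64\zeta D_L^2H^2}n+144p+144\zeta .
\end{gather*}
Below, $O_d$ hides a factor that depends on $d$ alone.

\begin{lem}\label{lem:width}
We have $m_1\le m_0$.
For the parameters of Theorem~\ref{thm:finite}, the bound~\eqref{eq:polynomial} holds, and $m_0=O_d(\epsilon^2n^9+\delta^{-(2+4/q)}n^{6+8/q})$.
\end{lem}

\begin{proof}
By~\eqref{eq:mixture}, $D_GH=4\sqrt{2/\pi}/\lambda$ and $D_LH=4n\bar c_dh^\omega/v$.
Lemma~\ref{lem:caps} and the bound $\psi(w)\le\bar c_dw^\omega$ on $(0,1]$ give $h^{q/2}/3\le v\le2\bar c_dh^{q/2}/q$, so $2qn/h\le D_LH\le12\bar c_dn/h$.
Keeping only the first two terms of $\mathcal E$ and using $C_{\mathrm{pop}}^2\ge1/(4\lambda)$,
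\[
m_0\ge\frac{6H^2}{\delta\eta^2\lambda}\Bigl(\frac{2048}{\pi\lambda^2}+\frac{128q^2}{nh^2}\Bigr)
\ge\frac{H^2}{\delta\eta^2}\Bigl(\frac{3900}{\lambda^3}+\frac{768q^2}{rh^2}\Bigr)\ge m_1 .
\]
In the other direction, $1+C_{\mathrm{pop}}^2\le2/\lambda$, and $\zeta\le n^{-2}$ shows that $\mathcal E$ and $\mathcal B$ are $O_d(\lambda^{-2}+1/(nh^2))$.
In Theorem~\ref{thm:finite} we have $r\delta\eta^2=4$, and so
\[
m_1=H^2\max\Bigl\{\frac{900n^3}{r^2},\ \frac{144\delta q^2}{h^2}\Bigr\},\qquad
m_0=O_d\Bigl(H^2\Bigl(\frac{n^3}{r^2}+\frac1{h^2}\Bigr)\Bigr).
\]
Both claims follow on inserting $r=64/(\epsilon\delta)$, $h=\frac1{32}(\delta/(3n^2))^{2/q}$ and $H\le n/v\le9\cdot32^{q/2}n^3/\delta$.
\end{proof}

The explicit constant is no worse either.
The constant $C_d$ of \cite[Lemma~C.7]{park2025benign} is at least $24576\cdot128\cdot3^{4/q}K_d^2L_d^2$, where $K_d=4\bar c_d/c_{\mathrm{cap}}$, $L_d=3\cdot32^{q/2}/c_{\mathrm{cap}}$ and $c_{\mathrm{cap}}=(2c_d/q)\min\{1,2^\omega\}$.
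Since $K_d\ge2q$ and $c_{\mathrm{cap}}\le V(1)=1/2$, it exceeds $C'_d$.

\end{document}
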